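# Projection-free Online Learning with $\widetilde O(d)$ Batches of Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-free online algorithms access the decision set through a linear optimization oracle, and usually call it in each of the $T$ rounds. We study how many calls the whole game requires in dimension $d$. For linear losses of bounded range that are fixed in advance, we show that the answer is $\widetilde\Theta(d)$. On every compact convex set, $\widetilde O(d)$ calls give regret $\widetilde O(\sqrt{dT})$ with high probability, which is minimax optimal up to logarithms. Conversely, for long horizons, even regret $T^{7/8}$ requires $\Omega(d\log T)$ calls. For adaptively chosen convex losses, we obtain the optimal $O(\sqrt T)$ regret, and $O(\log T)$ under strong convexity, from $\widetilde O(d)$ batches of parallel calls. This number of batches is optimal up to logarithms. The batches contain $\widetilde O(d^{5/2})$ calls in total, against a known lower bound of $\widetilde\Omega(d^2)$. Finally, over smooth and strongly convex sets, $O(\log T)$ calls suffice in every dimension.

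## 1 Introduction

In online convex optimization (OCO), a player picks a decision $x_t$ from a convex set $\mathcal K\subset\mathbb R^d$ and then suffers a convex loss $f_t(x_t)$. After $T$ rounds, its regret is

$$R(T)=\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal K}\sum_{t=1}^T f_t(u).$$

Online gradient descent (OGD) has the optimal regret $O(\sqrt T)$ (Zinkevich 2003), but it projects onto $\mathcal K$ in every round. Online Frank-Wolfe (OFW) instead makes one call per round to a linear optimization oracle, and has regret $O(T^{3/4})$ (Hazan and Kale 2012). Wan and Zhang (2021) showed that strong convexity of $\mathcal K$ lowers this to $O(T^{2/3})$, and Mhammedi (2022) reached $\widetilde O(\sqrt T)$ on such sets.

Behind these results lies a basic question: how much linear optimization does optimal regret require? If the dimension may grow without limit, the answer is $\Theta(T^2)$ calls (Aggarwal 2026). In a given dimension $d$, the published algorithms that we know still make a number of calls polynomial in $T$.

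We determine the dependence on $d$, up to logarithms, in two senses. For oblivious linear losses, the number of calls is $\widetilde\Theta(d)$, which is what cutting-plane methods spend on a single projection. For general convex losses, the number of batches of parallel calls is $\widetilde\Theta(d)$. Table 1 lists the bounds.

Our algorithms split the game into $\widetilde O(d)$ phases. Each phase starts by querying the oracle at random reweightings of the earlier phases. The player then learns over the answers with no further calls. It therefore competes with the *best* sampled answer, whereas following a perturbed leader gives only the *average* one. The reweighting makes the noise grow geometrically along the directions that the adversary uses, and a determinant argument bounds the number of phases.

The results have three limitations.

- For convex losses, a factor $\widetilde O(\sqrt d)$ remains between the upper and lower bounds on the total number of calls.
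- The regret for linear losses is optimal in terms of their range, but not in terms of Euclidean norms.
- We count oracle calls. For convex losses, the remaining work includes projections onto the hull of the stored answers.

| Algorithm | Loss | Condition on $\mathcal K$ | Regret | Total calls |
|---|---|---|---|---|
| OFW | convex | | $O(T^{3/4})$ | $T$ |
| Wan and Zhang (2021) | convex | strongly convex | $O(T^{2/3})$ | $T$ |
| Mhammedi (2022) | convex | strongly convex | $\widetilde O(\sqrt T)$ | $2T$ |
| OGD with cutting planes | convex | | $O(\sqrt T)$ | $\widetilde O(dT)$ |
| Kalai and Vempala (2005) | linear, oblivious | | $\mathrm{poly}(d)\sqrt T$ | $\mathrm{poly}(d)\sqrt T$ |
| Theorem 1 | linear, oblivious | | $\widetilde O(\sqrt{dT})$ | $\widetilde O(d)$ |
| Theorem 2 | convex | | $O(\sqrt T)$ | $\widetilde O(d^{5/2})$, in $\widetilde O(d)$ batches |
| Theorem 3 | convex | smooth, strongly convex | $O(\sqrt T)$ | $O(\log T)$ |

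*Table 1: Regret and total oracle calls. Theorems 2 and 3 also give $O(\log T)$ regret for strongly convex losses.*

## 2 Related Work

We first review projection-free OCO, and then the sources of our tools.

Better regret than that of OFW is known for polytopes (Garber and Hazan 2016), smooth sets given by a constraint function (Levy and Krause 2019), smooth losses (Hazan and Minasyan 2020), and strongly convex sets or losses (Wan and Zhang 2021; Kretzu and Garber 2021; Mhammedi 2022). Cutting-plane methods (Lee, Sidford, and Wong 2015) simulate one step of OGD with $\widetilde O(d)$ calls. For oblivious linear losses, the lazy leader of Kalai and Vempala (2005) calls the oracle only when it changes its decision, which happens on the order of $\sqrt T$ times.

Recent lower bounds show that $T^{3/4}$ is the best dimension-free rate with one call per round (Aggarwal 2026; Sinha 2026; Weibel et al. 2026). The closest to our question is that of Aggarwal (2026). Against $Q<T^2$ calls, it forces regret $\Omega(GDT/(Q+1)^{1/4})$ with $G$-Lipschitz convex losses, on a set of diameter $D$ and dimension $O(\sqrt Q\log Q)$. For long horizons, optimal regret on convex losses therefore needs $\Omega(d^2/\log^2 d)$ calls.

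Our sampling is a form of follow-the-perturbed-leader (Kalai and Vempala 2005). Random reweighting of past losses appears in van Erven, Kotłowski, and Warmuth (2014). Ending a phase when a determinant has grown comes from linear bandits (Abbasi-Yadkori, Pál, and Szepesvári 2011). Optimizing over stored answers is the idea of fully corrective Frank-Wolfe (Holloway 1974). Peng and Zhang (2023) use the surplus from hedging over a sampled pool of experts to save memory. Lemma 5 is proved by the classical double-sample argument for margin bounds (Shawe-Taylor et al. 1998). Our lower bound takes from Aggarwal (2026) the restriction of decisions to the hull of the answers, and the use of a fresh block of coordinates for new losses.

## 3 Main Results

We begin with the model and a rule for forming phases. We then give the algorithms with their guarantees, followed by the lower bound.

### 3.1 Preliminaries

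The set $\mathcal K$ is compact and convex, and $\|\cdot\|$ is the Euclidean norm. We write $h_P(p)=\max_{x\in P}\langle p,x\rangle$, $h=h_{\mathcal K}$, $\|w\|_A^2=w^\top Aw$ and $x_\pm=\max(\pm x,0)$.

The oracle is a fixed measurable map $v(p)\in\arg\max_{x\in\mathcal K}\langle p,x\rangle$. The player knows $d$, $T$ and the constants in the assumptions, and learns about $\mathcal K$ only through the oracle. Its decisions must be feasible almost surely on every instance. A *batch* is a set of queries submitted together, before any of them is answered.

**Assumption 1.** The diameter of $\mathcal K$ is at most $D$.

**Assumption 2.** Each $f_t$ is convex, and the player observes $g_t\in\partial f_t(x_t)$ with $\|g_t\|\le G$.

The losses may depend on the entire past, including the oracle's answers, unless we also make the next assumption.

**Assumption 3.** The losses $f_t(x)=\langle g_t,x\rangle$ are fixed in advance, and $|f_t(x)-f_t(y)|\le H$ for all $x,y\in\mathcal K$, where $H\le GD$.

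Without Assumption 3, we set $H=GD$. One initial call gives a point of $\mathcal K$, which we take as the origin. Algorithms, lemmas and proofs use units in which $D=H=1$. In these units $\|u\|\le1$ on $\mathcal K$ and $G\ge1$, with $G=1$ when Assumption 3 is not used.

For a failure probability $\delta\in(0,1)$, define

$$L=\ln\frac{4dT\,GD}{H\delta},\qquad \ell=C_0\ln\frac{edL}{\delta},\qquad \gamma=\frac1{6\sqrt\ell},\qquad \sigma=\frac1{200\sqrt d},\qquad M=\Big\lceil\frac{4G}{\sigma\gamma}\Big\rceil .$$

**The phase rule.** The rule receives a stream of inputs in $\mathbb R^d$ or $\mathbb R^{d+1}$. Each input has norm at most $\sigma\gamma/2$, and the norms sum to at most $2GT$. Set $\Sigma_0=\sigma^2I$. Phase $j$ adds up inputs until their sum $w_j$ satisfies $\|w_j\|_{\Sigma_{j-1}^{-1}}\ge\gamma/2$, or until the stream ends. Then

$$\Sigma_j=\Sigma_{j-1}+\gamma^2w_jw_j^\top. \tag{1}$$

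**Lemma 1.** Every phase has $\|w_j\|_{\Sigma_{j-1}^{-1}}\le\gamma$. The number $J$ of phases is at most

$$\bar J=1+\big\lceil 8(d+1)\gamma^{-4}\ln(1+4G^2T^2/\sigma^2)\big\rceil=O(dL\ell^2).$$

Our two sample sizes are

$$N_1=\lceil1000L\ell\rceil,\qquad N_2=\lceil 2\cdot10^4\,\bar J\sqrt{d\ell}\,\rceil.$$

We fix the absolute constant $C_0\ge1$ large enough that

$$d\bar Je^{-\ell}\le\delta/1000,\qquad \ln(4N_2+1)\le\ell. \tag{2}$$

### 3.2 Hedging over Perturbed Leaders for Linear Losses

Let $\theta_j=\sum_{i\le j}w_i$. A sample from $\mathcal N(\theta_j,\Sigma_j)$ is the sum of the past phases with independent $\mathcal N(1,\gamma^2)$ weights, plus a small initial noise.

**Algorithm 1.**

1. Whenever a phase $j$ starts, draw $N_1$ independent points from $\mathcal N(\theta_{j-1},\Sigma_{j-1})$. Let $V_j$ be the list of their oracle answers. Restart Hedge on $V_j$ with uniform weights and rate $\sqrt{8\bar J\ln N_1/T}$.
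2. In round $t$, play the average of the current list under the Hedge weights. Observe $g_t$ and update the weights.
3. Feed $M$ copies of $-g_t/M$ to the phase rule, one at a time.

The key lemma says that taking the best sampled answer in each phase is as good as any fixed decision.

**Lemma 2.** Let $m_j=\max_{v\in V_j}\langle w_j,v\rangle$. Under Assumptions 1–3, with probability at least $1-\delta$,

$$\sum_{j=1}^J\big(\langle w_j,u\rangle-m_j\big)\le1\qquad\text{for all }u\in\mathcal K.$$

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 makes $O(dL^2\ell^3)$ oracle calls. With probability at least $1-\delta$,

$$R(T)=O\big(H\sqrt{dTL\ell^3}\big).$$

For $T\ge d$, regret $\Omega(H\sqrt{dT})$ is unavoidable even when $\mathcal K$ is known. The standard example is a cube with random signs on each coordinate in turn.

### 3.3 Gradient Descent over Stored Answers for Convex Losses

For convex losses we run OGD on the hull $P$ of all answers received so far. A projection onto $P$ that returns $x'$ with normal vector $n$ costs $\langle n,u-x'\rangle$ against a comparator $u$. We feed these costs, with their sign reversed, to the phase rule.

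We identify $y=(y_0,y')\in\mathbb R^{d+1}$ with the affine function $y(u)=y_0+\langle y',u\rangle$. One oracle call minimizes such a function over $\mathcal K$. In this setting we write $a_j$ for the sum of the inputs in phase $j$, and set

$$z_j=(1,0)+\sum_{i\le j}a_i.$$

**Procedure $\mathrm{Witness}(y,z)$.** Start with $[\mathrm{lo},\mathrm{hi}]=[0,1/2]$ and $u=0$. Repeat the following $\lceil2\ell\rceil$ times, then return $u$.

1. Let $\mu$ be the midpoint of the interval, and let $u'$ minimize $y-\mu z$ over $\mathcal K$.
2. If $y(u')<\mu z(u')$, set $\mathrm{hi}=\mu$ and $u=u'$. Otherwise set $\mathrm{lo}=\mu$.

**Algorithm 2.** Start with $x_1=0$ and $P=\{0\}$.

1. Whenever a phase $j$ starts, draw $N_2$ independent points $y$ from $\mathcal N(z_{j-1},\Sigma_{j-1})$. Run $\mathrm{Witness}(y,z_{j-1})$ on all of them in parallel. Replace $P$ by the convex hull of $P$ and the answers.
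2. In round $t$, play $x_t$, observe $g_t$, and set $x=x_t$.
3. Repeat the following $M$ times. Compute
$$x'=\Pi_P\Big(x-\frac{\eta_tg_t}M\Big),\qquad n=\frac{x-x'}{\eta_t}-\frac{g_t}M,$$
feed $(\langle n,x'\rangle,-n)$ to the phase rule, and set $x=x'$.
4. Set $x_{t+1}=x$.

Here $\Pi_P$ is the Euclidean projection onto $P$. Since $x\in P$, we have $\|n\|\le1/M$, so the inputs meet the requirements of the phase rule.

**Lemma 3.** Under Assumptions 1 and 2, with probability at least $1-\delta$, we have $z_J(u)>0$ for all $u\in\mathcal K$.

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 2 uses $O(dL\ell^3)$ batches and $O(d^{5/2}L^2\ell^6)$ calls. Each of the following holds with probability at least $1-\delta$.

- With $\eta_t=D/(G\sqrt T)$, we have $R(T)\le\frac52GD\sqrt T$.
- If the losses are $\lambda$-strongly convex and $\eta_t=1/(\lambda t)$, we have $R(T)\le \frac{G^2}{\lambda}(1+\ln T)+GD$.

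Neither regret bound depends on $d$. The set needs no curvature and no inner ball.

### 3.4 Smooth and Strongly Convex Sets

If $\mathcal K$ is also smooth and strongly convex, the dimension drops out of the number of calls as well.

**Definition 1.** The set $\mathcal K$ is $(r,R)$-round if, for every unit vector $\nu$,

$$B(v(\nu)-r\nu,\,r)\subseteq\mathcal K\subseteq B(v(\nu)-R\nu,\,R).$$

The right inclusion expresses $(1/R)$-strong convexity, and the left one expresses smoothness.

**Theorem 3.** Let $\mathcal K$ be $(r,R)$-round with known $r$ and $R$, and let $\kappa=R/r$. Under Assumptions 1 and 2, a deterministic algorithm attains the regret bounds of Theorem 2 with $O(\kappa^2\ln(1+T))$ calls.

### 3.5 Lower Bound

**Theorem 4.** There is an absolute constant $C$ with the following property. Let $d\ge2$, $T\ge d^C$, $G=H=1$ and $D=2\sqrt d$. Suppose that a randomized player makes at most $Q$ calls in at most $B$ batches, and has expected regret at most $T^{7/8}$ under Assumptions 1–3. Then

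$$Q\ge \frac{d\ln T}{C},\qquad\text{and}\qquad B\ge\frac{d\ln T}{C\ln(2Q)}\quad\text{if }Q\le T^{1/300}.$$

For long horizons, the number of calls in Theorem 1 is therefore optimal up to logarithms. So is the number of batches in Theorem 2, among players that make $\mathrm{poly}(d,\log T)$ calls. Together with the bound of Aggarwal (2026), Theorem 1 also shows that convex losses need nearly $d$ times more calls than oblivious linear losses.

## 4 Theoretical Analysis

We derive Theorems 1 and 2 from Lemmas 2 and 3, and then prove those lemmas. The remaining proofs are in the appendix.

### 4.1 Proof of Theorem 1

The number of calls is at most $1+\bar JN_1=O(dL^2\ell^3)$.

Let $v_j\in V_j$ attain $m_j$, and let $c_{t,j}$ be the fraction of the inputs of round $t$ that go to phase $j$. Then $w_j=-\sum_tc_{t,j}g_t$, so

$$\sum_t\langle g_t,x_t-u\rangle=\sum_j\sum_tc_{t,j}\langle g_t,x_t-v_j\rangle+\sum_j\big(\langle w_j,u\rangle-m_j\big).$$

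By Lemma 2, the last sum is at most $1$.

At most $\bar J$ rounds are split between phases, and each contributes at most $1$ to the double sum. The $T_j$ rounds that lie wholly in phase $j$ are the first $T_j$ rounds seen by its copy of Hedge. With rate $\beta$, they contribute at most $\ln N_1/\beta+\beta T_j/8$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Summing over the phases gives

$$R(T)\le\sqrt{\bar JT\ln N_1/2}+\bar J+1.$$

We also have $R(T)\le T$, $\min(\bar J,T)\le\sqrt{\bar JT}$ and $\ln N_1=O(\ell)$. The theorem follows. ∎

### 4.2 Proof of Theorem 2

After the initial call, there are at most $\bar J\lceil2\ell\rceil$ batches of $N_2$ calls each.

In each inner step, $g_t/M=(x-x')/\eta_t-n$. Hence, for $u\in\mathcal K$,

$$\frac1M\langle g_t,x'-u\rangle\le\frac{\|x-u\|^2-\|x'-u\|^2}{2\eta_t}+\langle n,u-x'\rangle .$$

Each inner step moves by at most $\eta_t/M$, so $\|x'-x_t\|\le\eta_t$ throughout round $t$. Summing over all steps gives

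$$\sum_t\langle g_t,x_t-u\rangle\le\sum_t\Big(\frac{\|x_t-u\|^2-\|x_{t+1}-u\|^2}{2\eta_t}+\eta_t\Big)+\sum_{\text{steps}}\langle n,u-x'\rangle. \tag{3}$$

The last sum equals $1-z_J(u)$, which is less than $1$ by Lemma 3.

For $\eta_t=1/\sqrt T$, the right side of (3) is at most $\frac32\sqrt T+1$. For strongly convex losses, we may subtract $\frac\lambda2\|x_t-u\|^2$ in each round. With $\eta_t=1/(\lambda t)$, the distance terms then sum to at most zero, which leaves $(1+\ln T)/\lambda+1$. Restoring the units completes the proof. ∎

### 4.3 Proof of Lemma 2

We use the following comparison of Gaussians.

**Lemma 4.** Let $p\sim\mathcal N(\theta,\Sigma)$ and $\|b\|_{\Sigma^{-1}}\le2\gamma$. Every measurable $\psi$ with values in $[0,1]$ satisfies

$$\mathbb E\psi(p+b)\le e\,\mathbb E\psi(p)+e^{-\ell}.$$

Moreover, $s\sim\mathcal N(1,\gamma^2)$ lies outside $I=[1/2,3/2]$ with probability at most $e^{-\ell}$.

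Under Assumption 3, the number $J$ and the vectors $w_j$ are deterministic, and $m_1,\dots,m_J$ are independent.

**An auxiliary path.** Independently of the algorithm and of each other, draw $p_0\sim\mathcal N(0,\Sigma_0)$ and $s_j\sim\mathcal N(1,\gamma^2)$. Define

$$p_j=p_{j-1}+s_jw_j,\qquad X_j=\langle w_j,v(p_j)\rangle,\qquad Y_j=1+\sum_{i\le j}s_im_i-h(p_j).$$

By (1), $p_j\sim\mathcal N(\theta_j,\Sigma_j)$. We write $\mathbb P'$ and $\mathbb E'$ for probability and expectation over this path, with the algorithm's samples held fixed.

It suffices to show that $\mathbb P'(Y_J>0)>1/2$. Indeed, for each $u\in\mathcal K$,

$$Y_J\le1-\langle p_0,u\rangle+\sum_js_j\big(m_j-\langle w_j,u\rangle\big).$$

The right side is Gaussian under $\mathbb P'$. If it is positive with probability above $1/2$, then its mean is positive, which is the claim of the lemma.

Since $h(p_j)=\langle p_{j-1},v(p_j)\rangle+s_jX_j\le h(p_{j-1})+s_jX_j$, we have

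$$Y_j\ge Y_{j-1}+s_j(m_j-X_j). \tag{4}$$

**A good event for the samples.** Let $\alpha=1/(1000L)$, so that $N_1\alpha\ge\ell\ge1$. For $p\sim\mathcal N(\theta_{j-1},\Sigma_{j-1})$, put

$$F_j(t)=\mathbb P\big(\langle w_j,v(p)\rangle>t\big),\qquad q_j=\inf\{t:F_j(t)\le\alpha\}.$$

Then $F_j(q_j)\le\alpha$ and $\mathbb P(m_j<q_j)\le(1-\alpha)^{N_1}\le e^{-\ell}$.

We record the surplus of the best sample over this quantile, truncated at the current scale:

$$Z_0=1,\qquad b_j=\min\{(m_j-q_j)_+,\,Z_{j-1}\},\qquad Z_j=Z_{j-1}+b_j,\qquad U_j=\frac{b_j}{Z_{j-1}}.$$

We have $U_j\in[0,1]$ and $b_j\le\|w_j\|$. Therefore

$$\sum_jU_j\le2\sum_j\ln(1+U_j)=2\ln Z_J\le2\ln(1+GT)\le2L. \tag{5}$$

Let $\mu_j=\mathbb E[U_j\mid m_1,\dots,m_{j-1}]$. For $t\ge q_j$ we have $F_j(t)\le\alpha$, and hence

$$\mathbb P(m_j>t)\ge1-e^{-N_1F_j(t)}\ge\frac{F_j(t)}{2\alpha}.$$

Integrating over $t$ gives

$$\frac1{Z_{j-1}}\int_{q_j}^{q_j+Z_{j-1}}F_j(t)\,dt\le2\alpha\mu_j. \tag{6}$$

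Because $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{i\le j}(\mu_i/2-U_i)$ is a supermartingale. By Markov's inequality and (5), with probability at least $1-\delta/2$,

$$\sum_j\mu_j\le2\sum_jU_j+2\ln\frac2\delta\le6L. \tag{7}$$

By (2), with probability at least $1-\delta$, inequality (7) holds and $m_j\ge q_j$ for all $j$. Fix such samples.

**The path ends positive.** Suppose that $s_j\in I$. Considering the cases $X_j\le q_j$ and $X_j>q_j$ separately, we get

$$s_j(m_j-X_j)\ge\tfrac12b_j-\tfrac12\big[b_j\mathbf 1\{X_j>q_j\}+3(X_j-m_j)_+\big]. \tag{8}$$

Define

$$W=\sum_j\mathbf 1\{s_j\in I\}\,\frac{b_j\mathbf 1\{X_j>q_j\}+3\min\{(X_j-m_j)_+,\,Z_{j-1}\}}{Z_{j-1}}.$$

Suppose that $Y_0\ge1/2$, that every $s_j$ lies in $I$, and that $W<1$. Then no minimum in $W$ is attained by $Z_{j-1}$, so the brackets in (8) sum to at most $WZ_J$. By (4),

$$Y_J\ge Z_J/2-WZ_J/2>0.$$

It remains to bound the probabilities that these three conditions fail. For the first,

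$$\mathbb P'(Y_0<1/2)\le\mathbb P'(\|p_0\|>1/2)\le2\sigma\sqrt d=0.01.$$

The second fails with probability at most $\bar Je^{-\ell}\le0.001$. For the third, condition on $s_j$ and apply Lemmas 1 and 4 to get

$$\mathbb P'(s_j\in I,\ X_j>t)\le eF_j(t)+e^{-\ell}.$$

Use this at $t=q_j$, and also integrate it over $[m_j,m_j+Z_{j-1}]$. Since $F_j$ is nonincreasing and $m_j\ge q_j$, inequalities (5)–(7) give

$$\mathbb E'W\le\sum_j\big(e\alpha U_j+6e\alpha\mu_j+4e^{-\ell}\big)\le38e\alpha L+0.004<0.11.$$

By Markov's inequality, $\mathbb P'(Y_J>0)\ge1-0.01-0.001-0.11>1/2$. ∎

### 4.4 Proof of Lemma 3

Now $a_j$ may depend on the samples of phase $j$, so we need a bound that is uniform over directions. The next lemma gives the rate $\sqrt n/N$, where the VC dimension alone would give $n/N$.

**Lemma 5.** Let $\phi,\phi_1,\dots,\phi_N$ be i.i.d. in the unit ball of $\mathbb R^n$, where $n\ge2$ and $\ln(4N+1)\le\ell$. With probability at least $1-2(n+1)e^{-\ell}$, every $\beta$ with $\|\beta\|\le1$ and $\langle\beta,\phi_i\rangle\ge0$ for all $i$ satisfies

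$$\mathbb E_\phi\langle\beta,\phi\rangle_-\le\frac{410\,\ell\sqrt n}N.$$

**The potential.** When $z_j>0$ on $\mathcal K$, let $\rho_j(y)$ be $\min_{u\in\mathcal K}y(u)/z_j(u)$, clipped to the interval $[0,1/2]$. Define

$$\Delta_j=\mathbb E_{y\sim\mathcal N(z_j,\Sigma_j)}\big[\tfrac12-\rho_j(y)\big].$$

We show by induction that $z_j>0$ on $\mathcal K$ and $\Delta_j\le1/8$.

Initially $z_0\equiv1$, and $\rho_0(y)=1/2$ whenever $\sqrt2\|y-z_0\|\le1/2$. Markov's inequality gives $\Delta_0\le\sqrt2\,\sigma\sqrt{d+1}\le0.01$.

Condition on the history before phase $j$, and suppose that the claim holds for $j-1$. Write $z,\Sigma,\rho$ for $z_{j-1},\Sigma_{j-1},\rho_{j-1}$, and write $a=a_j$. Let $u(y)=\mathrm{Witness}(y,z)$.

**Normalized points.** Let $y\sim\mathcal N(z,\Sigma)$ and $u\in\mathcal K$. Then

$$\mathbb P(y(u)\le0)\le\mathbb P(\rho(y)=0)\le2\Delta_{j-1}\le1/4.$$

The variable $y(u)$ is Gaussian with mean $z(u)$ and standard deviation $\|(1,u)\|_\Sigma$. Hence $z(u)\ge\frac12\|(1,u)\|_\Sigma$. By this and Lemma 1, the vectors

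$$\phi(u)=\frac{\Sigma^{1/2}(1,u)}{2z(u)},\qquad \beta=\frac{\Sigma^{-1/2}a}{\gamma}$$

have norm at most $1$. They satisfy $a(u)/z(u)=2\gamma\langle\beta,\phi(u)\rangle$. As $2\gamma\le1/3$, it follows that $z_j=z+a>0$ on $\mathcal K$.

By optimality of the projection, every input in phase $j$ is nonnegative on $P$. So $a$ is nonnegative on all $N_2$ witnesses drawn in this phase.

Put $\tau(u)=a(u)_-/z(u)\in[0,1]$. Apply Lemma 5 to the distribution of $\phi(u(y))$, and then Lemma 4 with the shift $2a$. With probability at least $1-6de^{-\ell}$, whatever $a$ results from the phase,

$$\mathbb E_y\,\tau\big(u(y+2a)\big)\le e\cdot2\gamma\cdot\frac{410\,\ell\sqrt{d+1}}{N_2}+e^{-\ell}\le\frac{530\sqrt{d\ell}}{N_2}+e^{-\ell}. \tag{9}$$

**Two pointwise inequalities.** First, for every $y$ and every $s\in I$,

$$\rho_j(y+sa)\ge\min\{\rho(y),\,\rho(y+2a)\}. \tag{10}$$

To see this, call the right side $\mu$ and assume that $\mu>0$. Both $y$ and $y+2a$ are at least $\mu z$ on $\mathcal K$. Since $s-\mu\in[0,2]$, so is $y+(s-\mu)a$. This says that $y+sa\ge\mu z_j$ on $\mathcal K$, which proves (10).

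Second, for every $y$,

$$\rho(y+2a)\ge\rho(y)-e^{-\ell}-2\tau\big(u(y+2a)\big). \tag{11}$$

Indeed, the bisection on $y+2a$ ends with $\mathrm{lo}\le\rho(y+2a)$ and $\mathrm{hi}-\mathrm{lo}\le e^{-\ell}$. If $\mathrm{hi}=1/2$, then (11) follows from $\rho(y)\le1/2$. Otherwise the returned point $u$ satisfies $(y+2a)(u)<\mathrm{hi}\cdot z(u)$. Thus $y(u)/z(u)\le\mathrm{hi}+2\tau(u)$, which again gives (11).

**The induction step.** Let $s\sim\mathcal N(1,\gamma^2)$ be independent of $y$. By (1), $y+sa\sim\mathcal N(z_j,\Sigma_j)$. Combining (9)–(11) with $\mathbb P(s\notin I)\le e^{-\ell}$, and then using (2), we obtain

$$\Delta_j-\Delta_{j-1}\le4e^{-\ell}+\frac{1060\sqrt{d\ell}}{N_2}\le\frac{0.06}{\bar J}.$$

Summing over the phases so far gives $\Delta_j\le0.07<1/8$. The total failure probability is at most $6d\bar Je^{-\ell}\le\delta$. ∎

## 5 Conclusion and Future Work

Over an arbitrary compact convex set in $\mathbb R^d$, near-optimal regret over a long horizon takes $\widetilde\Theta(d)$ oracle calls for oblivious linear losses, and $\widetilde\Theta(d)$ batches for convex losses. Over smooth and strongly convex sets, $O(\log T)$ calls suffice in every dimension.

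We have not determined the total number of calls for convex losses, which lies between $\widetilde\Omega(d^2)$ and $\widetilde O(d^{5/2})$. The extra factor comes from applying Lemma 5 separately in each phase, and an analysis across phases might reduce it. We also do not know whether deterministic algorithms can match Theorem 2.

## A Proof of Lemma 1

Since $\Sigma_{j-1}\succeq\sigma^2I$, each input has $\Sigma_{j-1}^{-1}$-norm at most $\gamma/2$. This gives the first claim.

Every phase except possibly the last multiplies the determinant by

$$1+\gamma^2\|w_j\|^2_{\Sigma_{j-1}^{-1}}\ge1+\gamma^4/4\ge e^{\gamma^4/8}.$$

On the other hand, $\Sigma_j\preceq(\sigma^2+4G^2T^2)I$. Comparing determinants gives the bound on $J$. ∎

## B Proof of Lemma 4

Let $\epsilon=\|b\|_{\Sigma^{-1}}\le1/(3\sqrt\ell)$. Under the shifted law, its density relative to the unshifted law is $\exp(\epsilon\zeta+\epsilon^2/2)$, where $\zeta$ is standard normal. This exceeds $e$ only if $\zeta>2\sqrt\ell$, which has probability at most $e^{-2\ell}$. Splitting the expectation on this event proves the first claim.

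The second claim follows from $\mathbb P(|\zeta|>3\sqrt\ell)\le2e^{-9\ell/2}\le e^{-\ell}$. ∎

## C Proof of Lemma 5

Call $\beta$ *consistent* if $\|\beta\|\le1$ and $\langle\beta,\phi_i\rangle\ge0$ for all $i$. Fix $r\in[0,1)$. Set $c=n$ if $r=0$, and $c=10/r^2$ otherwise. Let $k=\lceil4\ell c\rceil$.

We claim that, with probability at least $1-2e^{-\ell}$, every consistent $\beta$ satisfies

$$\mathbb P_\phi\big(\langle\beta,\phi\rangle<-r\big)\le\frac{2k}N\le\frac{10\ell c}N. \tag{12}$$

Suppose that some consistent $\beta$ violates (12), and draw an independent second sample of size $N$. Since $k\ge4$, Chebyshev's inequality shows that, with probability at least $1/2$, at least $k$ new points have $\langle\beta,\phi\rangle<-r$.

We next define a family of at most $(4N+1)^c\le e^{\ell c}$ subsets of the pooled sample. The family does not depend on which points came from which sample. One of its members contains these $k$ new points and no original point.

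- For $r=0$, take the subsets cut out by open halfspaces through the origin. By Sauer's lemma, there are at most $(2N+1)^n$ of them.
- For $r>0$, take the subsets cut out by signed sums of at most $c$ pooled vectors $(\phi,1)$, with repetition allowed. These vectors have squared norm at most $2$. The vector $(\beta,r/2)$ has squared norm at most $5/4$, and separates the original points from the $k$ new ones with margin $r/2$. The perceptron algorithm therefore finds a strict separator within $2\cdot\frac54\cdot(2/r)^2=c$ updates (Novikoff 1962). Its output is such a signed sum.

Now swap the $i$-th points of the two samples independently with probability $1/2$, which preserves their joint law. A fixed subset of size at least $k$ lands wholly in the second sample with probability at most $2^{-k}$. So (12) fails with probability at most $2e^{\ell c}2^{-k}\le2e^{-\ell}$.

Apply (12) to $r=0$ and to every $r_i=2^i/\sqrt n<1$ with $i\ge0$. These are at most $n+1$ values. For $|x|\le1$,

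$$x_-\le r_0\mathbf 1\{x<0\}+\sum_i2r_i\mathbf 1\{x<-r_i\}.$$

Therefore

$$\mathbb E_\phi\langle\beta,\phi\rangle_-\le\frac{10\ell}N\Big(r_0n+\sum_i\frac{20}{r_i}\Big)\le\frac{410\,\ell\sqrt n}{N}.\qquad∎$$

## D Proof of Theorem 3

**The algorithm.** A query at a unit vector $\nu$ certifies that the ball $B(v(\nu)-r\nu,r)$ is feasible. Make one query, and move the origin to the center of its ball. Let $P$ be the convex hull of all certified balls. Run steps 2–4 of Algorithm 2 from $x_1=0$ with $M=\lceil64\kappa^2\rceil$, but replace the phase rule by the following one.

Set $S_0=1$ and $\theta_0=0$. Phase $j$ adds up the vectors $n$ until their sum $w_j$ has norm at least $S_{j-1}/(64\kappa^2)$, or until the game ends. Then set

$$S_j=S_{j-1}+\|w_j\|,\qquad \theta_j=\theta_{j-1}+w_j,$$

and query $\theta_j/\|\theta_j\|$ if $\theta_j\ne0$.

We have $\|w_j\|\le S_{j-1}/(32\kappa^2)$. Each completed phase multiplies $S_j$ by at least $1+1/(64\kappa^2)$, and $S_j\le1+T$. So there are $O(\kappa^2\ln(1+T))$ calls.

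**The potential.** Define

$$A_j=h(\theta_j)+\tfrac r2\big(S_j-\|\theta_j\|\big),\qquad \Phi_j=\max\{A_j,\,rS_j\}.$$

Then $\Phi_j\ge h(\theta_j)$ and $\Phi_0=r\le1$. Let $P_j$ be the set $P$ during phase $j$. We claim that

$$\Phi_j-\Phi_{j-1}\le h_{P_j}(w_j). \tag{13}$$

Write $w=w_j$ and $\theta=\theta_{j-1}$, and assume that $w\ne0$. If $\Phi_j=rS_j$, then (13) follows from $B(0,r)\subseteq P_j$.

Otherwise, $2R\|\theta_j\|\ge h(\theta_j)>rS_j/2$. Hence $\|\theta_j\|\ge8\kappa\|w\|$ and $\|\theta\|-\|w\|\ge6\kappa\|w\|$. Put

$$\nu=\frac{\theta}{\|\theta\|},\qquad b=\|w\|-\langle\nu,w\rangle,\qquad \epsilon=\|\theta+w\|-\|\theta\|-\langle\nu,w\rangle.$$

Then

$$0\le\epsilon=\frac{\|w\|^2-\langle\nu,w\rangle^2}{\|\theta+w\|+\|\theta\|+\langle\nu,w\rangle}\le\frac{b\|w\|}{\|\theta\|-\|w\|}\le\frac b{6\kappa}.$$

The outer ball in Definition 1 gives $h(\theta+w)\le h(\theta)+\langle w,v(\nu)\rangle+R\epsilon$. Consequently,

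$$\Phi_j-\Phi_{j-1}\le A_j-A_{j-1}\le\langle w,v(\nu)\rangle+R\epsilon+\tfrac r2(b-\epsilon)\le\langle w,v(\nu)\rangle+rb.$$

The last expression is the maximum of $\langle w,\cdot\rangle$ over $B(v(\nu)-r\nu,r)\subseteq P_j$. This proves (13).

In phase $j$ we have $\langle n,x'\rangle=h_{P_j}(n)$, and $h_{P_j}$ is subadditive. So the last sum in (3) is at most

$$h(\theta_J)-\sum_jh_{P_j}(w_j)\le\Phi_0\le1.$$

The rest of the proof of Theorem 2 applies unchanged. ∎

## E Proof of Theorem 4

If $Q>T^{1/300}$, the first claim follows from $T\ge d^C$ for large $C$. So assume that $Q\le T^{1/300}$. Set

$$n=\lfloor d/2\rfloor,\qquad m=\big\lfloor\tfrac18\log_{100}T\big\rfloor,\qquad \tau=\Big\lfloor\frac T{2n\,100^m}\Big\rfloor\ge\frac{T^{7/8}}{4n}.$$

**The instance.** For a string $\varepsilon$ of signs, let

$$\varphi(\varepsilon)=\sum_i\varepsilon_i10^{-i},\qquad c(\varepsilon)=\big(\cos\varphi(\varepsilon),\,\sin\varphi(\varepsilon)\big).$$

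Let $V$ consist of all vectors made of $n$ planar blocks, each of the form $c(\varepsilon)$ with $\varepsilon\in\{\pm1\}^m$. If $d$ is odd, append a zero coordinate. Take $\mathcal K=\operatorname{conv}V$. The oracle returns the first maximizer in a fixed ordering of $V$.

Draw independent uniform strings $\varepsilon^1,\dots,\varepsilon^n\in\{\pm1\}^m$. The game runs through stages $(k,i)\in[n]\times[m]$ in lexicographic order. Stage $(k,i)$ lasts $\tau100^i$ rounds and has the loss

$$f(x)=\tfrac12\big(1-\langle c(\varepsilon^k_1,\dots,\varepsilon^k_i),\,x^{(k)}\rangle\big)\ge0,$$

where $x^{(k)}$ is block $k$ of $x$. The constant term does not affect the regret. Any remaining rounds have zero loss.

On a vertex whose block $k$ has the string $\varepsilon$, this loss equals

$$\sin^2\frac{\varphi(\varepsilon)-\varphi(\varepsilon^k_1,\dots,\varepsilon^k_i)}2.$$

If $\varepsilon$ agrees with $\varepsilon^k$ in its first $i$ signs, the angles differ by at most $10^{-i}/9$, and the loss is at most $100^{-i}/100$. Otherwise they differ by between $\frac{16}9\,10^{-i}$ and $\frac29$, and the loss is at least $100^{-i}/2$.

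**Decisions lie in the hull of the answers.** We follow Aggarwal (2026). For each nonempty $S\subseteq V$, the set $\operatorname{conv}S$ with the same ordering is a valid instance. There are finitely many such sets and loss sequences. So, for almost every random seed, the player is feasible on all of them.

Let $S$ be the set of answers received before some decision. Up to that decision, the run on $\operatorname{conv}S$ is identical to the run on $\mathcal K$. The decision therefore lies in $\operatorname{conv}S$.

Call stage $(k,i)$ *served* if some answer received before its last decision agrees with $\varepsilon^k$ in the first $i$ signs of block $k$. An unserved stage costs the player at least $\tau/2$. The vertex given by $(\varepsilon^1,\dots,\varepsilon^n)$ pays at most $\tau/100$ per stage.

If at most $nm/2$ stages were served in expectation, the expected regret would be at least

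$$0.24\,\tau nm\ge0.06\,mT^{7/8}>T^{7/8}$$

for large $C$. Hence more than $nm/2$ stages are served in expectation.

**Counting served stages.** Assign each call to the stage of the most recently observed loss. Its answer is independent of the signs that have not yet been revealed.

The calls made before any loss in block $k$ is observed serve $(k,i)$ with probability at most $\min(1,Q2^{-i})$. Summed over all stages, this accounts for at most

$$n(\log_2Q+2)\le nm/4$$

served stages in expectation. The inequality uses $Q\le T^{1/300}$ and large $C$.

A call assigned to stage $(k,i')$ can serve $(k,i)$ only if $i\ge i'$, and does so with conditional probability at most $2^{-(i-i')}$. It therefore serves at most two stages of block $k$ in expectation. Likewise, a whole batch assigned to $(k,i')$ serves at most

$$\sum_{s\ge0}\min(1,Q2^{-s})\le\log_2Q+3$$

stages of block $k$ in expectation. It follows that

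$$\min\{2Q,\ B(\log_2Q+3)\}\ge nm/4=\Omega(d\ln T),$$

which proves both claims. ∎
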